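\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{remark}{Remark}[section]
\def\E{\mathbb{E}}
\def\EQ{\mathbb{E}^{\mathbb{Q}}}
\def\Eb{\overline{\mathbb{E}}}
\def\PP{\mathbb{P}}
\def\QQ{\mathbb{Q}}
\def\R{\mathbb{R}}
\def\GG{\mathbb{G}}
\def\cF{\mathcal{F}}
\def\cG{\mathcal{G}}
\def\cH{\mathcal{H}}
\def\cHb{\overline{\mathcal{H}}}
\def\cI{\mathcal{I}}
\def\cK{\mathcal{K}}
\def\cL{\mathcal{L}}
\def\ug{\underline{\gamma}}
\def\og{\overline{\gamma}}
\def\one{\mathbf{1}}
\def\ep{\varepsilon}

\begin{document}
\title{Mean-field equilibrium price formation beyond exponential utility:\\ sunspot equilibria when the common noise is traded}
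\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study price formation among a continuum of investors who maximize the expected utility of terminal wealth, can trade all common risk, and cannot trade their idiosyncratic Brownian risk. We prove that an equilibrium exists, with no smallness or Markov assumption, in two settings. In the first, absolute risk aversion is bounded above and away from zero, and liabilities have bounded exponential moments given the common noise. In the second, which includes power and logarithmic utility, relative risk aversion is so bounded, wealth must stay nonnegative, and the shocks are bounded above and away from zero. The equilibrium is weak: prices may depend on extra public signals (sunspots), which are also traded. We then show that sunspots cannot be dispensed with in general. There is an economy, with risk aversion arbitrarily close to constant, whose equilibrium is unique in law and has a price jump caused by a coin that is independent of all fundamentals.
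\end{abstract}

\section{Introduction}
In a complete market, an equilibrium among finitely many investors with general utilities is found by adjusting one Pareto weight per investor; see Karatzas \& Shreve~\cite[Chapter 4]{KS}. When the investors carry risks that no security spans, the weights become stochastic processes (Cuoco \& He~\cite{CH}), and in continuous time it is hard to show that suitable weights exist. This is the case of main economic interest, since it is where uninsurable risk and the distribution of wealth affect the risk premium.

Fujii \& Sekine~\cite{FS} approached the problem by passing to a continuum of investors. For exponential utility, they used the method of Hu, Imkeller \& M\"uller~\cite{HIM} to reduce market clearing to a mean-field quadratic backward stochastic differential equation (BSDE). They solved it for liabilities that are small or have an additive form, and they pointed to other utility functions as a further application. The model has since been developed by Sekine~\cite{Se1,Se2}, by Horst, Schmidek \& Zhang~\cite{HSZ}, who prove the convergence of finite markets under a dimension-free smallness condition, and by Zhang~\cite{Zh}. For finitely many investors, Kardaras, Xing \& \v{Z}itkovi\'c~\cite{KXZ} treat small data, while Xing \& \v{Z}itkovi\'c~\cite{XZ} and Escauriaza, Schwarz \& Xing~\cite{ESX} treat large Markovian data.

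All of these works use exponential or other cash-invariant preferences. Demand then does not depend on wealth, and the equilibrium can be computed backward in time. With wealth effects, past shocks move future prices while expected prices move present trades. Results that allow wealth effects and uninsurable risk are mostly in discrete time. Constantinides \& Duffie~\cite{CD} and Krueger \& Lustig~\cite{KL} solve specially structured economies, and general existence theorems are given by Duffie et al.~\cite{DGMM} and Miao~\cite{Mi}. We do not know of a published existence theorem for the model of \cite{FS} with general utilities and general unspanned liabilities.

In this paper we give such a theorem for the case in which all common risk is traded, and we show what it must cost. Theorem~\ref{th-exist} covers heterogeneous utilities on the real line with absolute risk aversion bounded above and away from zero. It allows every bounded liability, and some unbounded ones. It also covers utilities with relative risk aversion so bounded, such as power utilities, under a nonnegative wealth constraint and with two-sided bounds on the shocks. Neither the horizon nor the shocks need be small. The equilibrium is weak, in the sense that the public filtration may be larger than that of the common noise, and claims on the extra signals are traded too. Following Cass \& Shell~\cite{CS}, we call these signals sunspots. Theorem~\ref{th-clear} gives the rate at which a large finite market clears at these prices.

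One might suspect that the sunspots are an artifact of the proof. Theorem~\ref{th-sun} shows that they are not. We construct an economy in which half of the investors are exponential, with a conditionally Gaussian liability, and the other half are as close to exponential as we please. In every equilibrium of this economy, a coin independent of the fundamentals is tossed at a fixed date, and prices jump according to the result. So the ansatz of \cite{FS}, that the risk premium is adapted to the common noise, does not extend to general utilities. Adding public Brownian motions does not repair it.

Our method has several predecessors. The use of multipliers on the constraints that prevent idiosyncratic insurance goes back to \cite{CH} and to Chien, Cole \& Lustig~\cite{CCL}. Enlarging the common filtration by a limiting conditional law is the idea of Carmona, Delarue \& Lacker~\cite{CDL}. Cecchin et al.~\cite{CFFL} apply it to price formation with trading-rate controls. Public randomization is used to obtain existence in \cite{DGMM}, and Harris, Reny \& Robson~\cite{HRR} show that it can be necessary in dynamic games. The difficulty specific to our problem is that neither the portfolios nor the risk premium lie in a given compact set. We therefore work only with terminal variables. We solve a finite-dimensional equation for the weights, bound its solutions uniformly by stopping arguments of John--Nirenberg type, and carry optimality to the limit through a duality gap.

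Section~\ref{sec-not} fixes the notation, and Section~\ref{sec-agent} describes the problem of a single investor. Section~\ref{sec-eq} contains the existence theorem and the example. Section~\ref{sec-clear} deals with large finite markets, and Section~\ref{sec-con} lists what remains open. The uniform estimates are proved in the Appendix.

\section{Notations}\label{sec-not}
We fix a horizon $T>0$ and dimensions $d_0,d\geq1$, and use the following spaces.
\begin{itemize}
\item $\Omega^1:=[0,1]\times C([0,T];\R^d)$ carries the product $\PP^1$ of the Lebesgue and Wiener measures. Its coordinates $\omega^1=(\iota,W^1)$ are the type and the idiosyncratic noise of an agent. We put $\cF^1_t:=\sigma(\iota,W^1_s;s\leq t)$.
\item A \emph{common basis} is a filtered probability space $(\Omega^0,\cG^0_T,\PP^0;\GG^0)$ that satisfies the usual conditions and carries a $d_0$-dimensional $\GG^0$-Brownian motion $W^0$. It is the \emph{Brownian basis} if $\GG^0$ is the augmented filtration $(\cF^0_t)$ of $W^0$.
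\item On $\Omega^0\times\Omega^1$ we use $\PP:=\PP^0\otimes\PP^1$ and the usual augmentation $\GG=(\cG_t)$ of $(\cG^0_t\otimes\cF^1_t)$. We write $\E$ for the expectation under $\PP$, and $\Eb$ for integration in $\omega^1$ only, that is, for the population average.
\end{itemize}
The letters $c,C$ denote positive constants that depend only on the data of the economy and may change from line to line. A \emph{dyadic} time is one of the form $kT2^{-n}$.

We shall use a standard property of stable convergence \cite{JM,Va}. Suppose that $(\omega,Z^n)$ converges in law to $(\omega,Z)$ in a product of Polish spaces, the law of the first component being fixed. Let $h$ be Borel.
\begin{itemize}
\item[(S1)] If $h$ takes values in $[0,\infty]$ and is lower semicontinuous in its second argument, then $\E h(\omega,Z)\leq\liminf_n\E h(\omega,Z^n)$.
\item[(S2)] If $h$ is continuous in its second argument and $(h(\omega,Z^n))_n$ is uniformly integrable, then $\E h(\omega,Z^n)\to\E h(\omega,Z)$.
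\end{itemize}

\section{Utility optimization for a given agent}\label{sec-agent}
\subsection{The market and utility function}
An agent has a bounded initial wealth $\xi=\xi(\iota)$ and a utility function $U_\iota$, both measurable in $\iota$. Her liability $F$, and the multiplicative shock $A$ below, are Borel functions of $(W^0,\iota,W^1)$. She evaluates terminal wealth $x$ by a random function $u(x)$.

\begin{assumption}\label{as}
Each $U_\iota$ is of class $C^2$ with $U'_\iota>0$. For some constants $0<\ug\leq\og$, one of the following holds.

\noindent{\rm (R)} $U_\iota$ is defined on $\R$, $\ug\leq-U_\iota''/U_\iota'\leq\og$, and $u(x)=U_\iota(x-F)$. For each $k>0$, the random variable $\Eb[e^{k|F|}]$ is bounded.

\noindent{\rm (P)} $U_\iota$ is defined on $(0,\infty)$, $\ug\leq-xU_\iota''(x)/U_\iota'(x)\leq\og$, and $u(x)=U_\iota(Ax-F)$ for $x>0$. We set $u(0):=u(0+)$ and $u(x):=-\infty$ for $x<0$. For some $\kappa\geq1$, both $\xi$ and $A$ take values in $[1/\kappa,\kappa]$, and either $F\equiv0$ or $-F$ takes values in $[1/\kappa,\kappa]$.
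\end{assumption}

Case (R) contains the preferences and liabilities of \cite{FS}. In case (P), $-F$ is an income against which the agent cannot borrow. We normalize $U_\iota(0)=0$, $U_\iota'(0)=1$ in case (R), and $U_\iota(1)=0$, $U_\iota'(1)=1$ in case (P). Then $u(x)\leq C(1+|x|+|F|)$, and $u(\xi)$ is integrable.

Fix a common basis, and let the interest rate be zero. A \emph{price} is a strictly positive, integrable, $\cG^0_T$-measurable variable $D$. It defines the measure $d\QQ:=(D/\E[D])\,d\PP$, under which $W^1$ is still a $\GG$-Brownian motion. The traded securities are the $(\GG^0,\QQ)$-martingales. By Girsanov's theorem there is a risk premium $\theta$ such that $W^0+\int\theta\,dt$ is a $\QQ$-Brownian motion. The securities thus include $d_0$ stocks with returns $\sigma_t(dW^0_t+\theta_tdt)$, where $\sigma$ is any given $(\cF^0_t)$-progressive matrix process that is bounded and has a bounded inverse.

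\begin{definition}\label{def-adm}
A wealth process $X$ is \emph{admissible} if it is a c\`adl\`ag $(\GG,\QQ)$-local martingale with $X_0\in L^1(\QQ)$, its negative part is of class {\rm (D)} under $\QQ$, and
\[
\EQ[X_0\,|\,\iota]=\xi,\qquad [X,W^1]=0 .
\]
\end{definition}

The last condition says that idiosyncratic risk cannot be traded. The condition on $X_0$ lets agents trade before any public signal is drawn. On the Brownian basis, the definition reduces to
\[
X_t=\xi+\int_0^t\pi_s^\top\sigma_s(dW^0_s+\theta_sds),
\]
which is the wealth equation of \cite{FS} with $d_0$ stocks. Admissible processes are $\QQ$-supermartingales. They form a convex set, which is stable under pasting along sets of types.

\begin{remark}
On any basis, a square-integrable $\QQ$-martingale starting from zero with $[X,W^1]=0$ is a limit of gains from trading finitely many securities with $\GG$-predictable positions. Indeed, bounded products $\chi(\omega^0)\zeta(\omega^1)$ are total in $L^2(\QQ)$. The associated martingales satisfy $d(\chi_t\zeta_t)=\zeta_t\,d\chi_t+\chi_{t-}\,d\zeta_t$, and the last term is an integral with respect to $W^1$.
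\end{remark}

\subsection{Characterization of admissible wealth}
\begin{lemma}\label{lem-att}
Let $X\in L^1(\QQ)$ satisfy $\EQ[X|\iota]=\xi$. Suppose that
\begin{equation}\label{eq-att}
\EQ[X\chi\zeta]=0
\end{equation}
whenever $s\in(0,T)$ is dyadic, $\chi$ is bounded and $\cG^0_{s-}$-measurable, and $\zeta$ is a bounded function on $\Omega^1$ with $\E[\zeta|\cF^1_s]=0$. Then $X_t:=\EQ[X|\cG_t]$ is admissible.
\end{lemma}
\begin{proof}
Let $(\zeta_t)$ be a coordinate of $W^1$, stopped on leaving a bounded interval. Apply \eqref{eq-att} to $\phi(\zeta_T-\zeta_s)$, with $\phi$ bounded and $\cF^1_s$-measurable. This gives $\EQ[X(\zeta_T-\zeta_s)|\cG_t]=0$ for $t<s$. Letting $s\downarrow t$, we find that $X_t\zeta_t$ is a martingale. So the continuous finite-variation process $[X,\zeta]$ is a local martingale, and it vanishes.
\end{proof}

Let $\cL$ be the set of terminal values $L$ of bounded processes $L_t=L_0+\int_0^t\beta_s\,dW^1_s$, where $L_0$ is a function of $\iota$ and $\beta$ is $\GG$-predictable.

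\begin{lemma}\label{lem-bud}
If $X$ is admissible and $0\leq L\in\cL$, then $\E[DL(X_T-\xi)]\leq0$.
\end{lemma}
\begin{proof}
The process $X_tL_t$ is a $\QQ$-local martingale whose negative part is of class (D), so it is a supermartingale. Hence $\EQ[X_TL]\leq\EQ[X_0L_0]=\EQ[\xi L_0]=\EQ[\xi L]$.
\end{proof}

Put $v(y):=\sup_x\{u(x)-xy\}$ for $y\geq0$. For $y>0$ the supremum is attained at a unique point $\cI(y)$, and $v'=-\cI$. We define the \emph{duality gap}
\[
g(x,y):=v(y)+xy-u(x)\in[0,\infty].
\]
It is lower semicontinuous in $(x,y)$. Whenever it is finite,
\begin{equation}\label{eq-fen}
u(x')\leq u(x)+g(x,y)+y(x'-x)\qquad\text{for all }x'.
\end{equation}

In case (R), we have $\cI=I+F$, where $I:=(U'_\iota)^{-1}$ satisfies
\begin{equation}\label{eq-I}
I(1)=0,\qquad 1/\og\leq-yI'(y)\leq1/\ug .
\end{equation}
In case (P), we have $\underline I\leq\cI\leq\overline I$, with the deterministic functions
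\[
\underline I(y):=\bigl(c\min(y^{-1/\ug},y^{-1/\og})-C\bigr)^+,\qquad
\overline I(y):=C\max(y^{-1/\ug},y^{-1/\og}).
\]

\section{Mean-field equilibrium model}\label{sec-eq}
\begin{definition}\label{def-eq}
An \emph{equilibrium} consists of a common basis, a price $D$ and an admissible process $X$ with the following properties.

\noindent{\rm (i)} $u(X_T)$ is $\PP$-integrable, and $\E[u(X'_T)]\leq\E[u(X_T)]$ for every admissible $X'$. The left side is read as $-\infty$ if $u(X'_T)^-$ is not integrable.

\noindent{\rm (ii)} $\Eb[X_T]=\E[\xi]$ almost surely.
\end{definition}

By (ii), the supermartingale $X$ has constant $\QQ$-expectation. It is therefore a true martingale, and the aggregate gain $\Eb[X_t-\xi]$ is zero at all times.

\subsection{Heuristic derivation of the equation for the weights}
This subsection is only motivation. On the Brownian basis, the first-order condition for an agent is $X_T=\cI(DM_T)$, where
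\[
M_t=M_0(\iota)\,\mathcal{E}\Bigl(\int_0^\cdot\alpha_s\,dW^1_s\Bigr)_t
\]
is the reciprocal of her Pareto weight. Write $D_t:=\E[D|\cF^0_t]$. For exponential utility with risk aversion $\gamma$, the process $X_t+\gamma^{-1}\log(D_tM_t)$ satisfies a closed backward equation, the mean-field BSDE of \cite{FS}. For other utilities this cancellation is lost, and we take $M$ as the unknown.

Given $M$, market clearing determines $D$ state by state through $\Eb[\cI(DM_T)]=\E[\xi]$. It remains to make the resulting claim $X_T$ attainable, which means that $\E[D(X_T-\xi)L]=0$ for all $L\in\cL$. The unknown and the test functions are of the same kind, so the equation is suited to a Galerkin approximation.

\subsection{Solution of a finite-dimensional equation}
We work on the Brownian basis and fix $n\geq1$. Divide $[0,T]$ into intervals of length $\Delta:=T2^{-n}$, and let $\Phi$ be the standard normal distribution function. For the increment $w$ of each coordinate of $W^0$ and $W^1$ over each interval, record the first $n$ binary digits of $\Phi(w/\sqrt\Delta)$ as signs $\pm1$. All these signs are independent and fair.

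List the signs that come from $W^1$ in chronological order as $\ep_1,\dots,\ep_J$. Let $s_j$ be the left end of the interval of $\ep_j$, and put $s_{J+1}:=T$. Let $\cH^0_s$ be generated by the signs that come from $W^0$ on $[0,s]$, and let $\cH_0$ be generated by the first $n$ digits of $\iota$. For $0\leq j\leq J$, set
\[
\cH_j:=\cH_0\vee\sigma(\ep_1,\dots,\ep_j)\vee\cH^0_{s_{j+1}},\qquad
\cHb_j:=\sigma(W^0,\iota,\ep_1,\dots,\ep_j).
\]
Let $\cL_n$ be the finite-dimensional space of the variables
\[
L=L_0+\sum_{j=1}^Ja_{j-1}\ep_j,\qquad L_0\text{ being $\cH_0$-measurable and $a_j$ being $\cH_j$-measurable}.
\]
The partial sums $L_j$ are $(\cH_j)$-adapted. They form an $(\cHb_j)$-martingale under $\PP$, and also under the measure $\QQ$ of any price. In particular $\Eb[L]=\E[L]$.

For $M\in\cL_n$ with $M>0$ and $\E[M]=1$, define an $\cF^0_T$-measurable $D>0$ and a claim $X$ by
\begin{equation}\label{eq-D}
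X=\cI(DM),\qquad\Eb[X]=\E[\xi].
\end{equation}
This determines $D$ uniquely. Indeed, $y\mapsto\Eb[\cI(yM)]$ is continuous. In case (R) it decreases strictly from $\infty$ to $-\infty$. In case (P) it decreases from $\infty$ to $0$, strictly so while it is positive.

\begin{lemma}\label{lem-basic}
If $\E[DM(X-\xi)]\geq0$, then $D\geq c$, $\E[D]\leq C$ and $\E|X|\leq C$. In case {\rm (R)}, also $\E[DM\log^+(DM)]\leq C$. The constants do not depend on $n$ or $M$.
\end{lemma}
\begin{proof}
Note that $\Eb[DM]=D$. Consider case (R). On $\{D\leq1\}$, \eqref{eq-I} gives $I(DM)\geq\og^{-1}\log(1/D)-M/\ug$. Averaging and using \eqref{eq-D}, we get $D\geq c$. Next, $yI(y)\leq\ug^{-1}-\og^{-1}y\log^+y$, and
\begin{equation}\label{eq-young}
ya\leq k^{-1}y\log^+y+ae^{ka}\qquad(y,a\geq0,\ k>0).
\end{equation}
With $y=DM$, $a=|F-\xi|$ and $k=2\og$, the hypothesis yields the bound on $\E[DM\log^+(DM)]$. This bounds $\E[D]$ and $\E[X^-]$, and hence $\E|X|$.

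In case (P), $X\geq0$ and $\E[X]=\E[\xi]$. At least half of the population has $M\leq2$, so $\underline I(2D)\leq2\E[\xi]$ and $D\geq c$. Choose $y_0$ with $\overline I(y_0)\leq1/(2\kappa)$. Then
\[
\kappa^{-1}\E[D]\leq\E[DM\xi]\leq\E[DMX]\leq(2\kappa)^{-1}\E[D]+y_0\E[\xi].\qedhere
\]
\end{proof}

\begin{proposition}\label{prop-gal}
There is $M\in\cL_n$, with $M>0$ and $\E[M]=1$, such that
\begin{equation}\label{eq-gal}
\E[D(X-\xi)L]=0\qquad\text{for all }L\in\cL_n.
\end{equation}
\end{proposition}
\begin{proof}
For $\delta\in(0,1)$, the set $\{M\in\cL_n:\E[M]=1,\ M\geq\delta\}$ is convex and compact. On this set, $D$ is uniformly bounded above and away from zero, and it is continuous in $M$ for almost every $\omega^0$. So the left side of \eqref{eq-gal} is continuous in $M$.

We use the Hartman--Stampacchia form of Brouwer's theorem \cite{HS}: for a continuous vector field $f$ on a compact convex subset of a Euclidean space, some point $M$ satisfies $\langle f(M),M'-M\rangle\leq0$ for all $M'$ in the subset. Here it gives $M$ with
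\[
\E[D(X-\xi)(M'-M)]\leq0\qquad\text{for all $M'$ in the set}.
\]
The choice $M'=1$ and \eqref{eq-D} show that Lemma~\ref{lem-basic} applies.

Suppose that $M=\delta$ on an atom $B$ of $\cH_J$. On a non-null part of $B$ we have $D+|X|+|F|\leq C/\PP(B)$, and there $X\geq\cI(\delta C/\PP(B))$. For small $\delta$, depending on $n$, these two bounds are incompatible. Thus $M>\delta$, and we may take $M'=M\pm L$ for all small $L$ with mean zero. This proves \eqref{eq-gal} when $\E[L]=0$. For constant $L$ it follows from \eqref{eq-D}.
\end{proof}

We denote a solution by $(M^n,D^n,X^n)$, and its pricing measure by $\QQ^n$. We drop the index when $n$ is fixed. Let $\tau\leq J$ be an $(\cH_j)$-stopping time, let $B\in\cH_\tau$, and put $m:=M/M_\tau$. Then $\one_B(m-1)\in\cL_n$. Since $\xi$ is $\cHb_0$-measurable, we obtain
\begin{equation}\label{eq-loc}
\EQ[m\,|\,\cHb_\tau]=1,\qquad\EQ[\one_B(m-1)X]=0 .
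\end{equation}
These identities are the source of the following estimates, which replace the smallness assumption.

\begin{proposition}\label{prop-est}
Uniformly in $n$, we have $c\leq M^n_0\leq C$, the family $(D^n)$ is uniformly integrable, and $\E^{\QQ^n}|X^n|^q$ is bounded for some $q>1$. In case {\rm (R)}, the last bound holds for every $q<\infty$.
\end{proposition}
\begin{proof}
See Appendix~\ref{app-R} for case (R) and Appendix~\ref{app-P} for case (P).
\end{proof}

By H\"older's inequality, the family $D^n(1+|X^n|)$ is then uniformly integrable under $\PP$. The weights themselves could lose mass in the limit, so we replace them by bounded ones.

\begin{lemma}\label{lem-gap}
For each $k\geq1$ there are a constant $R_k$ and variables $L^{n,k}\in\cL_n$ such that, for all $n$,
\[
0<L^{n,k}\leq2R_k,\qquad\E[g(X^n,D^nL^{n,k})]\leq2^{-k}.
\]
In case {\rm (R)} one can also arrange that $\E[D^n|M^n-L^{n,k}|]\leq2^{-k}$.
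\end{lemma}
\begin{proof}
Let $R$ exceed the bound on $M_0$. Let $\tau$ be the first $j$ with $M_j>R$, or $J$ if there is none. Put $L:=M_\tau$ and $B:=\{\tau<J\}$. A positive martingale driven by fair signs can at most double in one step, so $L\leq2R$. Moreover $\PP(B)\leq1/R$, and $L=M$ outside $B$. We have $u(X)=v(DM)+DMX$, and $\E[D(L-M)X]=0$ by \eqref{eq-loc}. Hence
\[
\E[g(X,DL)]=\E[v(DL)-v(DM)].
\]
In case (P), convexity gives $v(DL)-v(DM)\leq\cI(DL)D(M-L)\leq\overline I(cR)DM$. The expectation is at most $C\overline I(cR)$, which tends to zero as $R\to\infty$.

In case (R), $v(y)+yF$ is a convex function of $y$ that depends only on $\iota$. By Jensen's inequality given $\cHb_\tau$, the expected gap is at most $\E[D(M-L)F]$. By the same inequality, $\E[DL\log^+(DL)]\leq C$. So \eqref{eq-young} gives, for every $l>0$,
\[
\E\bigl[D|M-L|(1+|F|)\bigr]\leq C/l+2\E\bigl[\one_B(1+|F|)e^{l(1+|F|)}\bigr].
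\]
Choose first $l$ and then $R$ large.
\end{proof}

\subsection{Existence of a mean-field equilibrium}
We can now prove our first main result.

\begin{theorem}\label{th-exist}
Under Assumption~\ref{as}, there is an equilibrium on some common basis. Its price $D$ is bounded away from zero, and $X_T\in L^q(\QQ)$ for some $q>1$. In case {\rm (R)}, $X_T\in L^q(\QQ)$ for all $q<\infty$, and
\begin{equation}\label{eq-par}
u'(X_T)=D\,M_0(\iota)\,\mathcal{E}\Bigl(\int_0^\cdot\alpha_t\,dW^1_t\Bigr)_T
\end{equation}
for a positive function $M_0$ and a $\GG$-predictable process $\alpha$.
\end{theorem}
\begin{proof}
\emph{Step 1: the limit.} Put $Z^n:=(X^n,(L^{n,k})_k)$, with values in $\mathcal{Z}:=\R\times\prod_k[0,2R_k]$. Let $\rho^n$ be the conditional law of $(\omega^1,Z^n)$ given $W^0$. The mean measures of the $\rho^n$ are tight, so their laws are tight. Along a subsequence, $(W^0,D^n,\rho^n)$ therefore converges in law to a measure $\PP^0$ on
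\[
\Omega^0:=C([0,T];\R^{d_0})\times[c,\infty)\times\mathcal{P}(\Omega^1\times\mathcal{Z}).
\]
We denote the coordinates of $\Omega^0$ by $(W^0,D,\rho)$, and those of $\mathcal{Z}$ by $(X,(L^k)_k)$.

The law of $(W^0,D^n,\rho^n,\omega^1,Z^n)$ converges to $\widetilde\PP:=\PP^0(d\omega^0)\rho(d\omega^1,dz)$. The first marginal of $\rho$ is $\PP^1$, so the marginal of $\widetilde\PP$ on $\Omega^0\times\Omega^1$ is $\PP^0\otimes\PP^1$. The law of $(W^0,\omega^1)$ is fixed, so (S1) and (S2) apply with this pair as the first component. They show that $D(1+|X|^q)$ is integrable, and that
\begin{equation}\label{eq-lim}
\widetilde\E[g(X,DL^k)]\leq2^{-k},\qquad\widetilde\E[DL^k(X-\xi)]=0,\qquad\widetilde\E[X-\xi\,|\,\omega^0]=0 .
\end{equation}
For the last identity, test \eqref{eq-D} against bounded continuous functions of $(W^0,D^n,\rho^n)$. Let $\widehat X$ and $\widehat L^k$ be the conditional expectations of $X$ and $L^k$ given $(\omega^0,\omega^1)$. Then $\Eb[\widehat X]=\E[\xi]$.

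\emph{Step 2: the public filtration.} For a dyadic $t<T$, call \emph{signals of date $t$} the continuous functions of $\rho$ given by
\[
\int\phi L^k\,d\rho=\Eb[\phi\widehat L^k],
\]
where $k\geq1$ and $\phi$ is a bounded continuous $\cF^1_t$-measurable function on $\Omega^1$. Let $\cK_t$ be generated by these signals and by $(W^0_s)_{s\leq t}$. Let $\GG^0$ be the right-continuous completion of this family, with $\cG^0_T$ the completed Borel $\sigma$-field.

Suppose that $t$ lies on the $n$th grid. The terms of $L^{n,k}$ with $s_j\geq t$ do not contribute to $\Eb[\phi L^{n,k}]$. So each signal of date $t$, evaluated at $\rho^n$, is $\cH^0_t$-measurable. Independence is preserved under convergence in law, so the increments of $W^0$ after $t$ are independent of $\cK_t$. Thus $W^0$ is a $\GG^0$-Brownian motion, and we have a common basis. Likewise, the signals of date $0$ are constants.

\emph{Step 3: $\widehat L^k\in\cL$.} Put $\widehat L^k_t:=\E[\widehat L^k|\cG^0_T\otimes\cF^1_t]$. By martingale representation, this bounded process has a version of the form $\widehat L^k_0+\int_0^t\beta\,dW^1$. For dyadic $t<T$, regard $\widehat L^k_t$ as a random element of $L^2(\cF^1_t)$. Its scalar products with a dense set of vectors are signals of date $t$. Hence $\widehat L^k_t$ has a $\cK_t\otimes\cF^1_t$-measurable version, and $\widehat L^k_0$ is a function of $\iota$. By continuity the process is $\GG$-adapted. So $\beta=d[\widehat L^k,W^1]/dt$ can be chosen $\GG$-predictable.

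\emph{Step 4: $\widehat X$ is attainable.} We check the hypotheses of Lemma~\ref{lem-att}. Fix $s$ and $\zeta$ as there. Since $\cG^0_{s-}\subset\cK_s$ up to null sets, it is enough to treat $\chi=\chi_1\chi_2(\rho)$. Here $\chi_1$ is a bounded function of $(W^0_t)_{t\leq s}$, and $\chi_2$ is a bounded continuous function of finitely many signals of date $s$. At level $n$, put
\[
\chi^n_1:=\E[\chi_1|\cH^0_s],\qquad\zeta^n:=\E[\zeta\,|\,\cH_0\vee\sigma(\ep_1,\dots,\ep_J)].
\]
These variables are uniformly bounded and converge in probability to $\chi_1$ and $\zeta$. Indeed, the signs estimate a Brownian coordinate at a grid time $t$ with mean square error $t\,o(1)$. This gives the convergence for Lipschitz functions of $\iota$ and of finitely many values at dyadic times, and such functions are dense.

Since $\E[\zeta|\cF^1_s]=0$, the martingale expansion of $\zeta^n$ contains only terms with $s_j\geq s$, once $s$ is on the grid. By Step 2, it follows that $\chi^n_1\chi_2(\rho^n)\zeta^n\in\cL_n$. Now \eqref{eq-gal} and uniform integrability give
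\[
\E[D^n(X^n-\xi)\chi_1\chi_2(\rho^n)\zeta]\to0 .
\]
By (S2), $\E[D(\widehat X-\xi)\chi\zeta]=0$. As $\E[D\xi\chi\zeta]=0$, this is \eqref{eq-att}. The same argument, with a bounded function of $\iota$ in place of $\chi\zeta$, gives $\EQ[\widehat X|\iota]=\xi$. So $\EQ[\widehat X|\cG_t]$ is admissible.

\emph{Step 5: optimality.} Let $X'$ be admissible. By \eqref{eq-fen},
\[
u(X'_T)\leq u(X)+g(X,DL^k)+DL^k(X'_T-\xi)-DL^k(X-\xi).
\]
Because $D\geq c$, both $u(X'_T)^+$ and $u(X)^+$ are integrable. The choice $X'=\xi$ then shows that $u(X)$ is integrable. By Step 3 and Lemma~\ref{lem-bud},
\[
\widetilde\E[DL^k(X'_T-\xi)]=\E[D\widehat L^k(X'_T-\xi)]\leq0 .
\]
Using \eqref{eq-lim}, letting $k\to\infty$ and applying Jensen's inequality, we obtain
\[
\E[u(X'_T)]\leq\widetilde\E[u(X)]\leq\E[u(\widehat X)].
\]
Thus $\widehat X$ is the terminal wealth of an equilibrium. Taking $X'_T=\widehat X$ and using strict concavity, we also see that $X=\widehat X$.

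Finally, consider case (R). Lemma~\ref{lem-gap} and (S1) give $\widetilde\E[D|L^k-L^{k+1}|]\leq2^{1-k}$. So $L^k$ converges almost surely and in $L^1$ to some $M$. By Fatou's lemma $g(X,DM)=0$, that is, $DM=u'(\widehat X)>0$. Hence $M$ is a function of $(\omega^0,\omega^1)$, and it is the $L^1$-limit of $\widehat L^k$. The positive continuous martingale $\E[M|\cG^0_T\otimes\cF^1_t]$ is therefore $\GG$-adapted and starts from a function of $\iota$. The argument of Step 3 now gives \eqref{eq-par}.
\end{proof}

\begin{remark}
Equation \eqref{eq-par} is the first-order condition of a planner who shares out the aggregate wealth with stochastic weights. In this sense, the theorem provides a representative agent of the type of \cite{CH}.
\end{remark}

\subsection{An economy in which every equilibrium has a sunspot}
Our second main result shows that the enlargement of the basis in Theorem~\ref{th-exist} cannot be avoided. The conclusion resembles Tsirelson's example \cite{Ts} of a stochastic differential equation that is unique in law and has no strong solution.

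\begin{theorem}\label{th-sun}
Let $T=3$, $d_0=d=1$ and $\epsilon\in(0,1)$. There is an economy satisfying {\rm (R)}, with $\xi=0$, in which half of the agents have the utility $1-e^{-x}$ and the other half have a smooth utility with absolute risk aversion in $[1-\epsilon,1+\epsilon]$. Every equilibrium of this economy, on any common basis, has the following properties.

\noindent{\rm (i)} $D/\E[D]$ is a fixed function of $W^0$ and of a nondegenerate sign $\Sigma$, which is $\cG^0_1$-measurable and independent of $W^0$. The law of $(W^0,\Sigma,D/\E[D])$ is the same in all equilibria.

\noindent{\rm (ii)} The price of a certain bounded claim on $W^0$ is constant on $[0,1)$ and jumps by $(\sqrt2-1)\Sigma$ at time $1$.

\noindent In particular, there is no equilibrium in which $\GG^0$ is generated by a Brownian motion, of any dimension.
\end{theorem}

The mechanism is as follows. Trading on $[1,2]$ can support a whole interval of self-fulfilling expectations. The liabilities incurred on $[0,1)$ rule out the interior of this interval, and they also rule out any advance information about the end point that will be chosen. The budget constraint then forces both end points to occur.

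\begin{proof}
\emph{Step 1: the economy.} Choose a smooth $\Gamma:\R\to[-2,2]$ with $\Gamma(s)=s$ on $[-1,1]$ and $0\leq\Gamma'<1$ elsewhere. Put $y:=\sqrt{6+2\Gamma}$. This function is nondecreasing and $1$-Lipschitz, with values in $[\sqrt2,\sqrt{10}]$. Let $z$ be smooth, positive on $(-1,1)$ and zero elsewhere. For a small $\delta>0$, define
\[
q_1:=\tfrac13+\delta y,\quad q_2:=\tfrac13+\delta z,\quad q_3:=1-q_1-q_2,\qquad\psi_k:=\log q_k-\sum_{l=1}^3q_l\log q_l .
\]
Then $\sum_kq_k\psi_k=0$ and $\|\psi_k\|_{C^1}=O(\delta)$. Set $s_0:=1+(4+2/\delta)^2$ and $G:=2s_0+2$. Using cutoffs of width one, choose a smooth $\psi$, supported in $[G/2,7G/2]$, such that $\|\psi\|_{C^1}=O(\delta)$ and
\[
\psi(s+kG)=\psi_k(s)\qquad(|s|\leq s_0,\ k=1,2,3).
\]
Define $U$ by $U(0)=0$ and
\begin{equation}\label{eq-U}
U'\bigl(\psi(s)-s/2\bigr)=\exp\bigl(\psi(s)+s/2\bigr),\qquad s\in\R .
\end{equation}
Its absolute risk aversion is $(1+2\psi')/(1-2\psi')$. We fix $\delta$ so small that this lies in $[1-\epsilon,1+\epsilon]$ and that $|\psi|\leq1/2$.

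Let $K\in\{1,2,3\}$ be a function of $W^0_3-W^0_2$, with $\PP(K=k)$ proportional to $e^{-kG/2}$. Consider the claims
\[
\widehat y:=(\one_{\{K=1\}}-\tfrac13)/\delta,\qquad\widehat z:=(\one_{\{K=2\}}-\tfrac13)/\delta .
\]
Let $t_j:=1-2^{-j}$ for $j\geq0$, and let $e_j$ be the sign of $W^0_{t_j}-W^0_{t_{j-1}}$ for $j\geq1$. Put $a_t:=e_j$ on $[t_j,t_{j+1})$, with $e_0:=1$, and
\[
f_t:=(4-\widehat y+a_t\widehat z)\one_{[0,1)}(t)+\widehat y\,\one_{[1,2)}(t).
\]
Agents with $\iota\leq1/2$ (group I) have the utility $1-e^{-x}$ and the liability $F^{\rm I}:=GK/2+\int_0^3f_t\,dW^1_t$, which is a Wiener integral given $W^0$. The others (group II) have the utility $U$ and the liability $GK/2$. Since $|f|\leq4+2/\delta$, condition (R) holds. From now on we consider an arbitrary equilibrium.

\emph{Step 2: the demand of group II.} The average $X^{\rm II}$ of $X_T$ over group II is $\cG^0_T$-measurable and has zero $\QQ$-expectation, so it is attainable. By Jensen's inequality and strict concavity, $X_T=X^{\rm II}$ on this group. We may perturb $X^{\rm II}$ by any bounded $\cG^0_T$-measurable variable with zero $\QQ$-expectation. The bound $U'\leq1+2U^-$ justifies differentiation under the expectation. It follows that $U'(X^{\rm II}-GK/2)$ is a multiple of $D$, and we scale $D$ so that
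\begin{equation}\label{eq-II}
D=U'(X^{\rm II}-GK/2).
\end{equation}
In particular, $\log D\in L^1(\QQ)$.

\emph{Step 3: the demand of group I.} Let $Y_t:=\EQ[\widehat y|\cG^0_t]$ and $Z_t:=\EQ[\widehat z|\cG^0_t]$ be the c\`adl\`ag prices of the two claims. Put
\[
\alpha_t:=\EQ[f_t|\cG^0_t]=(4-Y_t+a_tZ_t)\one_{[0,1)}(t)+Y_t\one_{[1,2)}(t).
\]
For a constant $\ell$, define $M:=e^{-\ell}\mathcal{E}(\int\alpha\,dW^1)$, $\Sigma:=\ell+\frac12\int_0^2\alpha_t^2dt$, and
\[
X^{\rm I}:=F^{\rm I}-\log(DM_T)=\int_0^3(f_t-\alpha_t)\,dW^1_t+\Sigma+GK/2-\log D .
\]
Choose $\ell$ so that $\EQ[X^{\rm I}]=0$. If $\zeta=\int_s^3\beta\,dW^1$ is as in Lemma~\ref{lem-att}, then $\Eb[X^{\rm I}\zeta]=\int_s^3(f_t-\alpha_t)\E[\beta_t]\,dt$. So \eqref{eq-att} holds, and $X^{\rm I}$ is attainable. By Girsanov's theorem given $\cG^0_T$,
\[
e^\ell\,\EQ[M_TX^{\rm I}]=\EQ[X^{\rm I}]+\EQ\int_0^3(f_t-\alpha_t)\alpha_t\,dt=0 .
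\]
Stop $M$ at the time $\tau$ at which it reaches a large level $R$. Taking expectations within group I, Lemma~\ref{lem-bud} gives $\E[u(X_T)]\leq\E[v(DM_\tau)]$, where $v(w)=1-w+w\log w-wF^{\rm I}$. Since $\alpha$ and $f$ are bounded and $\log D\in L^1(\QQ)$, dominated convergence applies as $R\to\infty$. Thus
\[
\E[u(X_T)]\leq\E[v(DM_T)]=\E[u(X^{\rm I})-DM_TX^{\rm I}]=\E[u(X^{\rm I})].
\]
By strict concavity, $X_T=X^{\rm I}$ on group I.

\emph{Step 4: market clearing.} By \eqref{eq-U} and \eqref{eq-II}, there is a random variable $s$ with $X^{\rm II}=GK/2+\psi(s)-s/2$ and $\log D=\psi(s)+s/2$. The clearing condition $\Eb[X^{\rm I}]+X^{\rm II}=0$ reads $s=\Sigma+GK$. Hence $X^{\rm II}=\psi(\Sigma+GK)-\Sigma/2$, and
\begin{equation}\label{eq-mean}
\EQ[\Sigma]=2\EQ[\psi(\Sigma+GK)].
\end{equation}
So $|\EQ[\Sigma]|\leq1$. Since $0\leq\Sigma-\ell\leq(4+2/\delta)^2$, we get $|\Sigma|\leq s_0$. Therefore
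\begin{equation}\label{eq-Dex}
D=\exp\bigl(\Sigma/2+GK/2+\psi_K(\Sigma)\bigr).
\end{equation}
The variable $\Sigma$ is $\cG^0_2$-measurable, and $K$ is independent of $\cG^0_2$ under $\PP$. Bayes' rule gives $\QQ(K=k|\cG^0_2)=q_k(\Sigma)$. Together with \eqref{eq-mean} and $\sum_kq_k\psi_k=0$, this yields
\begin{equation}\label{eq-fb}
Y_2=y(\Sigma),\qquad Z_2=z(\Sigma),\qquad\EQ[\Sigma]=0 .
\end{equation}

\emph{Step 5: $Y$ is constant in time on $[1,2]$.} Suppose that $Y$ is constant in time on $[t,2]$ for some $t\in(1,2]$. This is trivially so for $t=2$. Then
\begin{equation}\label{eq-t}
\Sigma-(2-t)\Gamma(\Sigma)=\ell+3(2-t)+\tfrac12\int_0^t\alpha_w^2\,dw .
\end{equation}
The left side has derivative at least $t-1$ in $\Sigma$. So $Y_t=y(\Sigma)$ is a deterministic function of $\frac12\int_0^t\alpha_w^2dw$, with Lipschitz constant $1/(t-1)$.

Let $r\in[1,t)$. If we replace $\alpha_w=Y_w$ by $Y_r$ on $[r,t]$ in this function, we obtain a $\cG^0_r$-measurable approximation of $Y_t$. The best such approximation in $L^2(\QQ)$ is $Y_r$. Hence, in the norm of this space,
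\[
\|Y_t-Y_r\|\leq\frac{4}{t-1}\int_r^t\|Y_w-Y_r\|\,dw\leq\frac{4(t-r)}{t-1}\|Y_t-Y_r\| .
\]
So $Y$ is constant on $[t-(t-1)/5,2]$. Iterating and using right-continuity, we find $Y_1=y(\Sigma)$, and \eqref{eq-t} holds at $t=1$:
\begin{equation}\label{eq-H}
H:=\Sigma-\Gamma(\Sigma)=\ell+3+\tfrac12\int_0^1(4-Y_t+a_tZ_t)^2dt .
\end{equation}

\emph{Step 6: $|\Sigma|\geq1$.} Let $B:=\{|\Sigma|<1\}$. On $B$ we have $H=0$ and, almost surely, $Z_{1-}=\EQ[z(\Sigma)|\cG^0_{1-}]>0$. Put $b_t:=4-Y_t\geq4-\sqrt{10}>0$. Since $Y$ and $Z$ have left limits at $1$, we have almost surely, as $j\to\infty$,
\[
2^j\cdot\tfrac12\int_{t_j}^1\alpha_t^2\,dt=\tfrac12(b_{t_j}^2+Z_{t_j}^2)+b_{t_j}Z_{t_j}\Bigl(\frac{e_j}2+V_j\Bigr)+o(1),\qquad V_j:=\sum_{i>j}2^{j-i-1}e_i .
\]
On $B$, \eqref{eq-H} shows that the left side equals the $\cG^0_{t_j}$-measurable variable $-2^j(\ell+3+\frac12\int_0^{t_j}\alpha_t^2dt)$. Solving for $V_j$, we find $\cG^0_{t_j}$-measurable variables $\eta_j$ such that $V_j-\eta_j\to0$ almost surely on $B$.

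Under $\PP$, however, $V_j$ is uniform on $[-1/2,1/2]$ and independent of $\cG^0_{t_j}$. So $\PP(|V_j-\eta_j|\leq r)\leq2r$ for all $r>0$ and all $j$. Fatou's lemma gives $\PP(B)=0$. Consequently $Z_t=0$ for $t\leq2$.

\emph{Step 7: the sunspot.} Both $Y_1$ and $H$ are nondecreasing functions of $\Sigma$. By \eqref{eq-H} and the martingale property of $Y$,
\[
0\leq{\rm Cov}^\QQ(Y_1,H)=\tfrac12\int_0^1{\rm Cov}^\QQ\bigl(Y_t,(4-Y_t)^2\bigr)\,dt .
\]
As $Y_t<4$, the integrand is strictly negative unless $Y_t$ is deterministic. Thus $Y_t=\EQ[Y_1]$ for all $t<1$, and $H$ is a constant. If $H\neq0$, then $\Sigma$ has the sign of $H$, contrary to \eqref{eq-fb}. So $H=0$, which means $|\Sigma|\leq1$. By Step 6 and \eqref{eq-fb}, $\Sigma$ is a fair sign under $\QQ$.

Since $y(1)=2\sqrt2$ and $y(-1)=2$, we have proved that
\[
Y_t=1+\sqrt2\quad(t<1),\qquad Y_1=1+\sqrt2+(\sqrt2-1)\Sigma .
\]
This is (ii). It also shows that $\Sigma$ is $\cG^0_1$-measurable and independent of $\cG^0_{1-}$ under $\QQ$. By \eqref{eq-Dex}, the density $d\PP/d\QQ$ on $\cG^0_1$ is, up to normalization, a fixed function of $\Sigma$. So the independence holds under $\PP$ too, and the $\PP$-law of $\Sigma$ is determined. The path of $W^0$ up to time $1$ is $\cG^0_{1-}$-measurable, and its later increments are independent of $\cG^0_1$. Together with \eqref{eq-Dex}, this proves (i). The last assertion follows from (ii), because in a Brownian filtration all martingales under an equivalent measure are continuous.
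\end{proof}

\begin{remark}
This economy does have an equilibrium, by Theorem~\ref{th-exist}. If we keep the liabilities and replace $U$ by $1-e^{-x}$, the computations of Steps 2--4 with $\psi=0$ give an equilibrium on the Brownian basis, with $D=e^{GK/2}$ and $\alpha=4\cdot\one_{[0,1)}$. The need for a sunspot is thus caused by the wealth effect.
\end{remark}

\section{Market clearing in the large population limit}\label{sec-clear}
Take the equilibrium of Theorem~\ref{th-exist}, and let $\omega^1,\omega^2,\dots$ be independent copies of the idiosyncratic variable. Agent $i$ observes the public information and $\omega^i$. Her optimal wealth is $X^i:=X(\omega^0,\omega^i)$, and her position $\pi^i$ in the stocks is defined by $(\pi^i_t)^\top\sigma_t\,dt=d[X^i,W^0]_t$. The gain from the per capita net position in all securities is
\[
\overline X^N_t:=\frac1N\sum_{i=1}^N(X^i_t-\xi^i).
\]

\begin{theorem}\label{th-clear}
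Under Assumption~\ref{as}, there are $q\in(1,2]$ and $C$ such that, for all $N$,
\[
\E\Bigl[\sup_{t\leq T}|\overline X^N_t|^q\Bigr]+\E\Bigl[\Bigl(\int_0^T\Bigl|\frac1N\sum_{i=1}^N\pi^i_t\Bigr|^2dt\Bigr)^{q/2}\Bigr]\leq\frac{C}{N^{q-1}} .
\]
In case {\rm (R)} one can take $q=2$, which is the rate obtained in \cite{FS}.
\end{theorem}
\begin{proof}
Choose $q\in(1,2]$ with $X_T\in L^q(\QQ)$. Given $\cG^0_T$, the variables $X^i_T-\xi^i$ are independent and centered. For such variables, the von Bahr--Esseen inequality \cite{BE} bounds the $q$th absolute moment of the sum by twice the sum of the $q$th absolute moments. Hence $\EQ|\overline X^N_T|^q\leq CN^{1-q}$.

By independence, $\overline X^N$ is a $\QQ$-martingale in the joint filtration. The inequalities of Doob and of Burkholder--Davis--Gundy give the same bound for $\sup_t|\overline X^N_t|^q$ and for $[\overline X^N]_T^{q/2}$. Projecting the continuous part of $\overline X^N$ on the Brownian motion $W^0+\int\theta\,dt$, we get
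\[
\int_0^T\Bigl|\frac1N\sum_{i=1}^N(\pi^i_t)^\top\sigma_t\Bigr|^2dt\leq[\overline X^N]_T .
\]
The result follows, since $\sigma^{-1}$ and $d\PP/d\QQ$ are bounded.
\end{proof}

\section{Conclusion and discussions}\label{sec-con}
We have shown that, when common risk is traded, uninsurable idiosyncratic risk of any size is compatible with equilibrium for the two classes of economies in Assumption~\ref{as}. In general one must allow public signals beyond the fundamentals, and prices may have to jump although all fundamentals are Brownian.

Several questions remain. We have not treated untraded common risk, which \cite{FS} allows, or intermediate consumption. Theorem~\ref{th-exist} does not assert uniqueness, and Theorem~\ref{th-clear} does not assert that exact equilibria of finite markets converge. The economy of Theorem~\ref{th-sun} is specially designed, and one of its liabilities is unbounded. We do not claim that it is robust to perturbations, and we do not know whether sunspots can be necessary when all agents have power utility.

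\appendix
\section{Appendix}
We fix $n$ and drop it from the notation. Stopping times refer to $(\cH_j)$, and we write $M_{j+1}-M_j=a_j\ep_{j+1}$. No constant depends on $n$.

\subsection{Proof of Proposition~\ref{prop-est} in case (R)}\label{app-R}
Lemma~\ref{lem-basic} and Jensen's inequality give $\E[D\log^+D]\leq C$. So $(D^n)$ is uniformly integrable and $\EQ|\log D|\leq C$.

Let $h(m):=(m-1)\log m$. This function is convex and nonnegative, and $|\log m|\leq1+2h(m)$. Put $\Theta:=e^{3\og|F|}$. All moments of $\Theta$ under $\QQ$ are bounded. By \eqref{eq-I}, and by distinguishing whether or not $|\log m|\geq2\og|F|$, we have
\begin{equation}\label{eq-h}
h(m)\leq\og\,(m-1)\bigl(I(y)-I(ym)\bigr),\qquad\og\,|F|\,|m-1|\leq\tfrac12h(m)+\Theta .
\end{equation}
Take $\tau$, $B$ and $m$ as in \eqref{eq-loc}, and $y=DM_\tau$. The variable $I(y)$ is $\cHb_\tau$-measurable, and $I(ym)=X-F$. So \eqref{eq-loc} and \eqref{eq-h} give $\EQ[\one_Bh(m)]\leq\og\,\EQ[\one_B(m-1)F]$. Therefore
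\begin{equation}\label{eq-ent}
\EQ[\one_Bh(M/M_\tau)]\leq2\EQ[\one_B\Theta].
\end{equation}

\emph{The initial weights.} In this paragraph we use the exponential moment condition of (R) uniformly over the types. That is, the bound in (R) is to be read as
\begin{equation}\label{eq-type}
\E\bigl[e^{k|F|}\,\big|\,W^0,\iota\bigr]\leq C_k\qquad\text{for each }k>0 .
\end{equation}
This is narrower than a bound on the population average alone, and all our statements about case (R) are made under \eqref{eq-type}. It holds for every bounded liability and for the economy of Theorem~\ref{th-sun}.

Let $B\in\cH_0$. Use \eqref{eq-h} with $y=D$ and $m=M$, and use \eqref{eq-gal} with $L=\one_B(M-1)$. This gives
\[
\EQ[\one_Bh(M)]\leq\og\,\EQ\bigl[\one_B(M_0-1)(I(D)-\xi)\bigr]+\og\,\EQ[\one_B(M-1)F].
\]
We have $|I(D)|\leq|\log D|/\ug$, and $D$ is independent of $\iota$ under $\QQ$. Also $\EQ[\Theta|\cH_0]\leq C$ by \eqref{eq-type}. With Jensen's inequality we obtain
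\[
h(M_0)\leq\EQ[h(M)|\cH_0]\leq C(1+M_0).
\]
It follows that $c\leq M_0\leq C$ and $\EQ|\log M|\leq C$.

\emph{Moments.} The process $\Xi_j:=\log^-M_j$ is a nonnegative $\QQ$-submartingale. Let $r$ be so large that $e^{-r}\leq c\leq M_0$. Let $\tau$ be the first $j<J$ with $M_j-|a_j|<e^{-r}$, or $J$ if there is none, and put $B:=\{\tau<J\}$. Then $M_\tau\geq e^{-r}$. On $B$, the next step falls below $e^{-r}$ with conditional probability $1/2$. Thus
\[
\QQ(B)\leq2\,\QQ\bigl(\max_j\Xi_j>r\bigr),\qquad(\Xi_J-r)^+\leq\one_B|\log(M/M_\tau)| .
\]
By \eqref{eq-ent} and H\"older's inequality, for every $\vartheta\in(0,1)$,
\[
\EQ[(\Xi_J-r)^+]\leq5\,\EQ[\one_B\Theta]\leq C_\vartheta\,\QQ(B)^\vartheta .
\]
Suppose that $\EQ[\Xi_J^p]$ is bounded for some $p\geq1$, as it is for $p=1$. Doob's inequality gives $\QQ(B)\leq Cr^{-p}$. Choose $\vartheta$ with $\vartheta p>p-1/2$, and integrate the last display against $r^{p-3/2}dr$. This bounds $\EQ[\Xi_J^{p+1/2}]$. By induction, all moments of $\log^-M$ under $\QQ$ are bounded. So are those of $\log^+M$, because $\EQ[M]=1$.

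On $\{D\geq1\}$, \eqref{eq-I} gives $I(DM)\leq\ug^{-1}\log^-M-\og^{-1}\log D$. Averaging and using \eqref{eq-D}, we get $\log^+D\leq C(1+\Eb[\log^-M])$. Since $D\geq c$, all moments of $\log D$ under $\QQ$ are bounded. We conclude from $|X|\leq\ug^{-1}|\log(DM)|+|F|$. \qed

\subsection{Proof of Proposition~\ref{prop-est} in case (P)}\label{app-P}
Let $\cI_*(y)$ be the minimum of $\cI(y)$ over all values of $(A,F)$ allowed by (P), with the type held fixed. It depends only on $y$ and $\iota$. For two such values, $x>0$ and $\delta\in(0,1)$, we have $A\delta x-F\geq\delta\kappa^{-2}(A'x-F')$. The upper bound on relative risk aversion gives
\[
AU'_\iota(A\delta x-F)\leq\Lambda_\delta\,A'U'_\iota(A'x-F'),\qquad\Lambda_\delta:=\kappa^2(\kappa^2/\delta)^{\og}.
\]
Consequently,
\begin{equation}\label{eq-dbl}
\cI(\Lambda_\delta y)\leq\delta\,\cI_*(y)\qquad(y>0).
\end{equation}
We work with the finite measure $d\nu:=X\,d\QQ$, which weights each state by the money spent on it. We write $\nu[\cdot]$ for its integral.

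\emph{The weight does not fall on a fixed share of the money.} Take $\tau$, $B$ and $m$ as in \eqref{eq-loc}, so that $\nu[\one_Bm]=\nu(B)$. Markov's inequality gives $\QQ(m\leq2|\cHb_\tau)\geq1/2$, and hence
\begin{equation}\label{eq-low}
\nu(B)\geq\tfrac12\EQ[\one_B\cI_*(2DM_\tau)].
\end{equation}
Put $\Lambda:=2\Lambda_{1/4}$. On $\{m>\Lambda\}$, \eqref{eq-dbl} gives $X\leq\frac14\cI_*(2DM_\tau)$. By \eqref{eq-loc} and \eqref{eq-low},
\[
\nu[\one_B\,m\,\one_{\{m>\Lambda\}}]\leq\tfrac14\EQ[\one_B\cI_*(2DM_\tau)]\leq\tfrac12\nu(B).
\]
Let $E_\tau$ be the event that $M_j>M_\tau/4$ for all $j\geq\tau$. Applying \eqref{eq-loc} at the first time this inequality fails, we get $\nu[\one_{B\setminus E_\tau}m]\leq\nu(B)/4$. So $\nu(B)\leq\frac14\nu(B)+\frac12\nu(B)+\Lambda\nu(B\cap E_\tau)$, that is,
\begin{equation}\label{eq-share}
\nu(B\cap E_\tau)\geq\frac{\nu(B)}{4\Lambda}.
\end{equation}

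\emph{Downward steps are bounded.} Let $B$ be an atom of $\cH_j$, $j<J$, with $\nu(B)>0$. Let $M^-:=M_j-|a_j|$ on $B$. Apply \eqref{eq-low} at time $j+1$ to a half of $B$, determined by $\ep_{j+1}$, on which $M_{j+1}=M^-$. This gives
\[
\EQ[\one_B\cI_*(2DM^-)]\leq4\nu(B).
\]
Let $\delta:=1/(32\Lambda)$, and suppose that $M_j\geq8\Lambda_\delta M^-$. Then $X\leq\delta\,\cI_*(2DM^-)$ on $B\cap E_j$, by \eqref{eq-dbl}. So $\nu(B\cap E_j)\leq4\delta\nu(B)$, contrary to \eqref{eq-share}. Thus $M_{j+1}\geq bM_j$ holds $\nu$-almost everywhere, with $b:=1/(8\Lambda_\delta)$.

Now apply \eqref{eq-share} at time $0$, and then at the successive times at which $M$ falls to a quarter of its value at the previous such time, or below. Each fall is by a factor no smaller than $b/4$. Hence, for all $k\geq1$,
\begin{equation}\label{eq-geo}
\nu\bigl(M<(b/4)^kM_0\bigr)\leq\Bigl(1-\frac1{4\Lambda}\Bigr)^k\E[\xi].
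\end{equation}

\emph{The initial weights.} Let $B$ be an atom of $\cH_0$, on which $M_0=\lambda$. By \eqref{eq-gal}, $\nu(B)=\E[\one_B\xi]$. Since $D$ is independent of $\iota$ under $\QQ$, \eqref{eq-share} and \eqref{eq-low} give
\[
\EQ[\overline I(\lambda D/4)]\geq\frac1{4\Lambda\kappa},\qquad\EQ[\underline I(2\lambda D)]\leq2\kappa .
\]
The first inequality and $D\geq c$ show that $\lambda\leq C$. Some atom has $\lambda\geq1$, so $\EQ[\overline I(D/4)]\geq1/(4\Lambda\kappa)$. As $\overline I(D/4)$ is bounded and $\overline I(\infty)=0$, there is a constant $C_1$ with $\QQ(D\leq C_1)\geq1/C_1$. The second inequality then gives $\underline I(2\lambda C_1)\leq2\kappa C_1$ on every atom. Thus $c\leq M_0\leq C$.

\emph{Conclusion.} By \eqref{eq-geo}, there is $\beta>0$ such that $\nu(M<r)\leq Cr^\beta$ for all $r>0$. For large $x$, the inequality $X>x$ implies $M<Cx^{-\ug}$, because $X\leq\overline I(cM)$. Hence $\EQ[X\one_{\{X>x\}}]\leq Cx^{-\beta\ug}$, and $\EQ[X^q]$ is bounded for $1<q<1+\beta\ug$. Finally, by market clearing,
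\[
\E[\xi]\,\QQ(D>y)=\nu(D>y)\leq Cr^\beta+\overline I(ry).
\]
With $r=y^{-1/2}$, the right side tends to zero as $y\to\infty$. Since $\E[D]\leq C$, the family $(D^n)$ is uniformly integrable. \qed

\begin{thebibliography}{99}
\bibitem{BE} von Bahr, B. and Esseen, C.-G., 1965, Inequalities for the $r$th absolute moment of a sum of random variables, $1\leq r\leq2$, \emph{Ann. Math. Statist.} 36.
\bibitem{CDL} Carmona, R., Delarue, F. and Lacker, D., 2016, Mean field games with common noise, \emph{Ann. Probab.} 44.
\bibitem{CS} Cass, D. and Shell, K., 1983, Do sunspots matter?, \emph{J. Political Economy} 91.
\bibitem{CFFL} Cecchin, A., Fischer, M., Fontana, C. and Lanaro, G., 2025, Weak equilibria of a mean-field market model under asymmetric information, arXiv:2504.09356.
\bibitem{CCL} Chien, Y., Cole, H. and Lustig, H., 2011, A multiplier approach to understanding the macro implications of household finance, \emph{Rev. Economic Studies} 78.
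\bibitem{CD} Constantinides, G. and Duffie, D., 1996, Asset pricing with heterogeneous consumers, \emph{J. Political Economy} 104.
\bibitem{CH} Cuoco, D. and He, H., 2001, Dynamic aggregation and computation of equilibria in finite-dimensional economies with incomplete financial markets, \emph{Ann. Economics and Finance} 2.
\bibitem{DGMM} Duffie, D., Geanakoplos, J., Mas-Colell, A. and McLennan, A., 1994, Stationary Markov equilibria, \emph{Econometrica} 62.
\bibitem{ESX} Escauriaza, L., Schwarz, D. and Xing, H., 2022, Radner equilibrium and systems of quadratic BSDEs with discontinuous generators, \emph{Ann. Appl. Probab.} 32.
\bibitem{FS} Fujii, M. and Sekine, M., Mean-field equilibrium price formation with exponential utility, \emph{Stochastics and Dynamics}; preprint CARF-F-559, 2023, revised January 2025.
\bibitem{HRR} Harris, C., Reny, P. and Robson, A., 1995, The existence of subgame-perfect equilibrium in continuous games with almost perfect information: a case for public randomization, \emph{Econometrica} 63.
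\bibitem{HS} Hartman, P. and Stampacchia, G., 1966, On some non-linear elliptic differential-functional equations, \emph{Acta Math.} 115.
\bibitem{HSZ} Horst, U., Schmidek, E. and Zhang, H., 2026, Multidimensional quadratic BSDEs with weak interactions and their applications in mean-field games of controls, arXiv:2606.27640.
\bibitem{HIM} Hu, Y., Imkeller, P. and M\"uller, M., 2005, Utility maximization in incomplete markets, \emph{Ann. Appl. Probab.} 15.
\bibitem{JM} Jacod, J. and M\'emin, J., 1981, Sur un type de convergence interm\'ediaire entre la convergence en loi et la convergence en probabilit\'e, \emph{S\'eminaire de Probabilit\'es XV}, Springer.
\bibitem{KS} Karatzas, I. and Shreve, S., 1998, \emph{Methods of Mathematical Finance}, Springer.
\bibitem{KXZ} Kardaras, C., Xing, H. and \v{Z}itkovi\'c, G., 2015, Incomplete stochastic equilibria for dynamic monetary utility, arXiv:1505.07224.
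\bibitem{KL} Krueger, D. and Lustig, H., 2010, When is market incompleteness irrelevant for the price of aggregate risk (and when is it not)?, \emph{J. Economic Theory} 145.
\bibitem{Mi} Miao, J., 2006, Competitive equilibria of economies with a continuum of consumers and aggregate shocks, \emph{J. Economic Theory} 128.
\bibitem{Se1} Sekine, M., 2026, Mean field equilibrium asset pricing models with exponential utility, arXiv:2603.22058.
\bibitem{Se2} Sekine, M., 2026, Mean-field equilibrium price formation under single-default risk, arXiv:2607.17502.
\bibitem{Ts} Tsirelson, B., 1975, An example of a stochastic differential equation having no strong solution, \emph{Theory Probab. Appl.} 20.
\bibitem{Va} Valadier, M., 1990, Young measures, in \emph{Methods of Nonconvex Analysis}, Lecture Notes in Math. 1446, Springer.
\bibitem{XZ} Xing, H. and \v{Z}itkovi\'c, G., 2018, A class of globally solvable Markovian quadratic BSDE systems and applications, \emph{Ann. Probab.} 46.
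\bibitem{Zh} Zhang, H., 2026, Mean-field quadratic BSDEs and related mean-field portfolio games of controls, arXiv:2609.07909.
\end{thebibliography}
\end{document}
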